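# Finding and losing the optimal partition of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrotra and Ye terminate an interior-point algorithm by guessing the optimal partition and testing the guess. They ask at which iterations this should be attempted. For their scaling-independent guess in the Mizuno–Todd–Ye algorithm, we construct nondegenerate linear programs with $12r+2$ variables on which the optimal partition is found $2^r$ times and lost in between. We then show that $K$ primal–dual Newton steps can leave all but $6K+4$ indices of the optimal partition undetermined, whatever criterion is applied to the iterates. Finally, for the same algorithm and guess, we consider rules that schedule attempts from the iterates and the outcomes of earlier attempts. No such rule has a better competitive ratio than making an attempt at every iteration, and skipping one attempt can cause an arbitrarily long delay. The results are for exact arithmetic and data of unrestricted size.

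*Key words:* Linear programming, primal–dual methods, optimal partition, finite termination, lower bounds.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and suppose that the dual linear programs

$$\min\{c^{\mathrm T}x:\ Ax=b,\ x\ge0\},\qquad \max\{b^{\mathrm T}y:\ A^{\mathrm T}y+s=c,\ s\ge0\}$$

have a feasible pair $(x,s)>0$. By the theorem of Goldman and Tucker [7], some optimal pair $(x^*,s^*)$ satisfies $x^*+s^*>0$. The support $\sigma^*$ of $x^*$ is the same for all such pairs, and we call it the optimal partition. The program is *nondegenerate* if the columns of $A$ indexed by $\sigma^*$ form a nonsingular square matrix.

Mehrotra and Ye [9] read a guess $\sigma^k$ for $\sigma^*$ from the $k$th iteration of an interior-point algorithm. They then correct the iterate by solving two linear systems, and stop if the result is feasible and strictly complementary with partition $\sigma^k$. We call this an *attempt*. On a nondegenerate program the two systems have unique solutions when $\sigma^k=\sigma^*$, so

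$$\text{the attempt at iteration }k\text{ succeeds}\iff\sigma^k=\sigma^*. \tag{1}$$

The same is true of the earlier projection procedure of Ye [14].

The results in [9] show that all sufficiently late attempts succeed. An attempt costs a factorization, which can be as much as an iteration, and Section 4 of [9] closes by asking when attempts should be made. If success persisted, the answer would be easy. With $k^*$ denoting the first successful iteration, attempts at iterations $1,4,9,\dots$ would waste only $\mathrm O(\sqrt{k^*})$ factorizations. One might also hope to recognize the right moment from the iterates. We show that success need not persist, and that the iterates need not reveal when it occurs.

Stopping tests and indicators were studied by Gay [6] and by El-Bakry et al. [5]. The closest lower bounds are those of Allamigeon et al. [1], whose central paths have exponentially many nearly straight pieces; see also [3]. Each such piece has a partition attached to it, as in the work of Vavasis and Ye [13] and Allamigeon et al. [2]. These lower bounds measure the work needed to follow the path. They do not say whether a partition can recur, or whether a termination test can succeed early and fail later. Our first example adapts the two-variable recursion of [1], with new constraints that let all variables, including the slacks, return to their optimal pattern together. Our other examples choose the problem after the iterates are known. This idea is familiar from Nemirovski and Yudin [12] and, for Krylov methods, from Greenbaum et al. [8].

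Section 2 shows that the predictor–corrector algorithm of Mizuno et al. [11], with the scaling-independent guess of [9], can find and lose $\sigma^*$ exponentially often. It also gives an exponential upper bound along the central path. Section 3 proves a lower bound for every criterion that uses only the iterates of a primal–dual Newton method. Section 4 answers the scheduling question in the worst case, for the algorithm and guess of Section 2 and for rules that see the iterates and the outcomes of attempts. Section 5 discusses the limits of these results. Throughout, arithmetic is exact and the size of the data is unrestricted.

## 2. Losing the optimal partition in an interior-point algorithm

For a positive feasible pair, write $\mu=x^{\mathrm T}s/n$, $X=\mathrm{Diag}(x)$ and $S=\mathrm{Diag}(s)$, and let $e$ be the vector of ones. The set $\mathcal N(\beta)$ consists of the pairs with $\|Xs-\mu e\|\le\beta\mu$, and $\mathcal N(0)$ is the central path. The Newton direction with parameter $\gamma\in[0,1]$ is the unique solution of

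$$Sd_x+Xd_s=\gamma\mu e-Xs,\qquad Ad_x=0,\qquad d_s=-A^{\mathrm T}d_y. \tag{2}$$

A step of length $\theta$ multiplies $\mu$ by $1-\theta+\theta\gamma$. For $\gamma=0$, put

$$p_j=(d_x)_j/x_j,\qquad q_j=(d_s)_j/s_j,\qquad \psi_j=(d_x)_j(d_s)_j/\mu,\qquad \varphi=Xs/\mu-e.$$

Then $p_j+q_j=-1$. The criterion of [9, Theorem 2], applied to a step in this direction, gives the *guess*

$$\{j:\ |p_j|\le|q_j|\}=\{j:\ p_j\ge-\tfrac12\}. \tag{3}$$

We say that the pair is *$\delta$-decided for* $\tau$ if $|p_j|\le\delta$ for $j\in\tau$ and $|q_j|\le\delta$ for $j\notin\tau$. For $\delta<\frac12$ its guess is then $\tau$.

By *the algorithm* we mean that of Mizuno et al. [11]. Iteration $k=1,2,\dots$ starts from $(x^k,s^k)\in\mathcal N(\frac14)$, whose gap parameter is $\mu^k$ and whose guess is $\sigma^k$. The predictor step uses $\gamma=0$ and the largest $\theta$ with

$$\Big\|\varphi+\frac{\theta^2}{1-\theta}\,\psi\Big\|\le\frac12. \tag{4}$$

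If $\psi=0$, then $\theta=1$ and the algorithm stops at an optimal pair. The norm in (4) is convex in $\theta^2/(1-\theta)$ and is at most $\frac14$ at zero. Hence every point of the step with $\mu>0$ lies in $\mathcal N(\frac12)$, and $\theta$ depends continuously on $(\varphi,\psi)$ where $\psi\ne0$. The corrector step uses $\gamma=\theta=1$. It is proved in [11] that the corrector returns to $\mathcal N(\frac14)$ and that the predictor has $\theta=\Omega(1/\sqrt n)$.

**Theorem 1.** *For every $r\ge1$ and $0<\delta<\frac14$ there is a nondegenerate linear program with rational data and $n=12r+2$ variables that has the following property. Every run of the algorithm that starts with sufficiently large $\mu$ has iterations $k_1<k_2<\dots<k_{2^{r+1}-1}$ such that*

$$\sigma^{k_i}=\sigma^*\ \text{ for odd }i,\qquad \sigma^{k_i}\ne\sigma^*\ \text{ for even }i.$$

*Each of these iterates is $\delta$-decided for its guess. The same alternation occurs along the central path.*

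By (1), the attempts succeed and fail alternately. We first construct a degenerate program and later perturb it.

Let $t\ge2$ be an integer, let $a_i=t^{3^{r-i}}$ for $0\le i\le r$, and let $u_0$ stand for the constant $1$. Minimize $v_0$ over nonnegative variables, subject to $v_0+\bar v_0=a_0$, to $w_i+\bar w_i=2$ for $1\le i\le2r$, and to

$$\begin{aligned}
u_i+\bar u_i&=a_iu_{i-1},& f_i+\bar f_i&=v_{i-1},& f_i-\bar f_i&=u_i-u_{i-1}/a_i,\\
v_i+\bar v_i&=a_iv_{i-1},& g_i+\bar g_i&=u_{i-1},& g_i-\bar g_i&=v_i-v_{i-1}/a_i
\end{aligned} \tag{5}$$

for $1\le i\le r$. There are $12r+2$ variables and $m=8r+1$ equations. The equations are independent, since the columns of the barred variables and of $f_i,g_i$ form a nonsingular matrix. The feasible set is bounded, so the dual has a solution with $s>0$. A positive primal solution is given in Lemma 1.

The optimal value is zero. At an optimum, $v_0$ and all $v_i,\bar v_i,f_i,\bar f_i$ with $i\ge1$ vanish, while $u_i=u_{i-1}/a_i$ and $g_i=\bar g_i=u_{i-1}/2$. Thus $\sigma^*$ consists of $\bar v_0$ and all the $u_i,\bar u_i,g_i,\bar g_i,w_i,\bar w_i$. In particular, $|\sigma^*|=m$.

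To describe the central path, put $U_0=1$, $V_0=\mu$ and

$$U_i=\operatorname{med}(U_{i-1}/a_i,\,V_{i-1},\,a_iU_{i-1}),\qquad V_i=\operatorname{med}(V_{i-1}/a_i,\,U_{i-1},\,a_iV_{i-1}),$$

where med denotes the median. Assign a size $\xi_j(\mu)$ to each variable as follows.

| variable | $v_0$ | $\bar v_0$ | $u_i$ | $\bar u_i$ | $f_i,\bar f_i$ | $v_i$ | $\bar v_i$ | $g_i,\bar g_i$ | $w_i,\bar w_i$ |
|---|---|---|---|---|---|---|---|---|---|
| size | $\mu$ | $a_0$ | $U_i$ | $a_iU_{i-1}$ | $V_{i-1}$ | $V_i$ | $a_iV_{i-1}$ | $U_{i-1}$ | $1$ |

The sizes of the slacks $\bar u_i,f_i,\bar f_i$ do not depend on which argument attains the median defining $U_i$. This is what allows a guess to recur.

**Lemma 1.** *For $0<\mu\le a_0$, the central point satisfies*

$$\frac{\xi_j(\mu)}{2^{r+2}(n+1)}\le x_j\le2^rn\,\xi_j(\mu)\quad\text{for all }j.$$

**Proof.** We have $v_0\le n\mu$. By (5),

$$u_i\le\min\{a_iu_{i-1},\ u_{i-1}/a_i+v_{i-1}\}\le2\operatorname{med}(u_{i-1}/a_i,\,v_{i-1},\,a_iu_{i-1}),$$

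and symmetrically for $v_i$. Induction gives $u_i\le2^inU_i$ and $v_i\le2^inV_i$. The other upper bounds follow from the equations.

For the lower bounds, define a point $x'$ by $u_0'=1$, $v_0'=\mu/2$, $w_i'=1$,

$$u_i'=u_{i-1}'/a_i+\tfrac12\min\{v_{i-1}',\,a_iu_{i-1}'\},$$

and the symmetric formula for $v_i'$. The equations determine its other coordinates. Since $a_i\ge2$, we have $\bar u_i'\ge a_iu_{i-1}'/4$ and $f_i',\bar f_i'\ge v_{i-1}'/4$. Also, $u_i'$ is at least half the corresponding median. These inequalities and their symmetric versions give $u_i'\ge2^{-i-1}U_i$ and $v_i'\ge2^{-i-1}V_i$, and then $x_j'\ge2^{-r-2}\xi_j(\mu)$ for all $j$.

At the central point, $b^{\mathrm T}y=v_0-n\mu\ge-n\mu$. Hence

$$s^{\mathrm T}x'=c^{\mathrm T}x'-b^{\mathrm T}y\le(n+1)\mu,$$

and $x_j=\mu/s_j\ge x_j'/(n+1)$. □

The next lemma passes from sizes to guesses. It is a simple form of the principle, used in [2, 13], that a long stretch of the central path with a fixed partition is nearly straight over most of its length.

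**Lemma 2.** *Given $n$, $C\ge1$ and $0<\delta<\frac14$, there is $\Lambda$ for which the following holds. Let $I$ be a closed interval of positive numbers with $\max I/\min I\ge\Lambda$. Suppose that, for a set $\tau$ and constants $\lambda_j>0$, every pair in $\mathcal N(\frac12)$ with $\mu\in I$ satisfies*

$$C^{-1}\le\frac{x_j}{\lambda_j}\le C\quad(j\in\tau),\qquad C^{-1}\le\frac{x_j}{\mu\lambda_j}\le C\quad(j\notin\tau).$$

*Then some central point with $\mu$ in the interior of $I$ is $\delta$-decided for $\tau$. Every run with $\mu^1\ge\max I$ has an iterate that is $\delta$-decided for $\tau$ and whose predictor step passes through a value of $\mu$ in the interior of $I$.*

**Proof.** Call $x_j$ for $j\in\tau$ and $s_j$ for $j\notin\tau$ *steady*, and call the other coordinates *falling*. Put

$$\eta=\delta/(1+3\sqrt n),\qquad R=\max\{3C^2/\eta,\ 8/\delta\}.$$

In $\mathcal N(\frac12)$ we have $\frac12\le x_js_j/\mu\le\frac32$. Thus, for $\mu\in I$, each steady coordinate stays in a fixed range with endpoint ratio at most $3C^2$. Each falling coordinate is multiplied by at most $\eta$ when $\mu$ is divided by $R$ or more.

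By the pigeonhole principle there is $M=M(n,C,\eta)$ such that, among any $M$ of these pairs, two have all their steady coordinates within a factor $1+\eta$ of each other. Take $\Lambda=R^{2M}$. The interior of $I$ contains $M$ closed subintervals of ratio $R$, separated by gaps of ratio $R$.

Suppose first that each subinterval contains the parameter of an iterate. We obtain an iterate $(x,s)$ and a later one $(x^+,s^+)$ whose steady coordinates have ratios in $[1-\eta,1+\eta]$ and whose falling coordinates have ratios in $[0,\eta]$. Put

$$\alpha_j=x_j^+/x_j-1-p_j,\qquad \beta_j=s_j^+/s_j-1-q_j.$$

Then $|\alpha_j+\beta_j|\le2\eta$. The vectors $x^+-x-d_x$ and $s^+-s-d_s$ are orthogonal, so $\sum_jx_js_j\alpha_j\beta_j=0$. Therefore

$$\sum_jx_js_j(\alpha_j^2+\beta_j^2)\le4\eta^2n\mu,$$

and $|\alpha_j|,|\beta_j|\le3\eta\sqrt n$. It follows that $(x,s)$ is $\delta$-decided for $\tau$. The same argument applies to central points chosen from the subintervals.

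Otherwise one predictor step crosses a whole subinterval. Then (4) holds with $\theta=1-1/R$, for which $\theta^2/(1-\theta)\ge R/4$. Hence $|\psi_j|\le3/R$ and $|p_jq_j|\le4/R$. As $|p_j|+|q_j|\ge1$, the smaller of $|p_j|$ and $|q_j|$ is at most $8/R\le\delta$. The corresponding coordinate stays between $\frac34$ and $\frac54$ times its initial value during the step, so it cannot be the falling one. The iterate is again $\delta$-decided for $\tau$. □

**Proof of Theorem 1.** Abbreviate $U=U_{i-1}$, $V=V_{i-1}$ and $a=a_i$. The recursion says that

$$(U_i,V_i)=\begin{cases}(aU,\ V/a)&\text{if }V/U\ge a,\\ (V,\ U)&\text{if }1/a\le V/U\le a,\\ (U/a,\ aV)&\text{if }V/U\le1/a.\end{cases}$$

Since $a_{i-1}=a^3$, these cases divide the range $[1/a_{i-1},a_{i-1}]$ of $V/U$ into thirds on a logarithmic scale. On each third, $V_i/U_i$ runs once through $[1/a_i,a_i]$. Thus the range $[1/a_0,a_0]$ of $\mu$ splits into $3^r$ intervals of ratio $t^2$. On each of them, every $\xi_j$ is either constant or proportional to $\mu$. Let $\tau(I)$ index the constant sizes on an interval $I$.

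If the middle case never occurs on $I$, all $U_i$ are constant and all $V_i$ are proportional to $\mu$. Then $\tau(I)=\sigma^*$. If it first occurs at level $i$, then $U_i$ is proportional to $\mu$, and $\tau(I)\ne\sigma^*$. The intervals of the first kind are the $2^r$ intervals left at stage $r$ of the middle-thirds construction. Between any two of them lies an interval of the second kind.

We now remove the degeneracy. Take a rational strictly complementary solution $(x^*,y^*,s^*)$. Add $\varepsilon$ times the identity to the square matrix formed by the columns in $\sigma^*$, and call the resulting matrix $A_\varepsilon$. Set

$$b_\varepsilon=A_\varepsilon x^*,\qquad c_\varepsilon=A_\varepsilon^{\mathrm T}y^*+s^*.$$

For all small $\varepsilon>0$ the new program is nondegenerate, with optimal partition $\sigma^*$. By the implicit function theorem, its central path converges to the old one as $\varepsilon\to0$, uniformly on $[1/a_0,a_0]$. Choose a rational $\varepsilon$ for which the two paths agree there within a factor $2$ in each coordinate.

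If $(x,s)\in\mathcal N(\frac12)$ and $(x^\circ,s^\circ)$ is the central point with the same $\mu$, orthogonality gives

$$x^{\mathrm T}s^\circ+s^{\mathrm T}x^\circ=2n\mu.$$

Hence $x_j^\circ/(4n)\le x_j\le2nx_j^\circ$. Together with Lemma 1, this verifies the inequalities required in Lemma 2 on each interval $I$, with $\tau=\tau(I)$ and a constant $C$ that depends only on $r$. We may therefore choose $t$ at the outset so that $t^2\ge\Lambda$.

Apply Lemma 2 to $2^{r+1}-1$ intervals of alternating kinds, taken in decreasing order of $\mu$. The resulting iteration numbers are nondecreasing. They are strictly increasing because consecutive guesses differ. The lemma also supplies the central points. □

Along the central path, the exponential order in Theorem 1 cannot be exceeded.

**Theorem 2.** *For any linear program with $n$ variables, the values of $\mu$ at which the central point has guess $\sigma^*$ form at most $3\cdot5^{8n+1}$ intervals.*

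**Proof.** Take the equations of the central path and system (2) with $\gamma=0$. Add the equations $\alpha_0^2\mu=1$, $\alpha_j^2x_j=1$ for all $j$, and

$$2(d_x)_j+x_j=\beta_j^2\quad(j\in\sigma^*),\qquad \beta_j^2\,(2(d_x)_j+x_j)=-1\quad(j\notin\sigma^*).$$

By (3), the set in question is a projection of the real solutions of this system. The system has degree at most three and at most $8n+2$ unknowns. Milnor [10] proved that a real variety defined by equations of degree at most $d$ in $N$ unknowns has at most $d(2d-1)^{N-1}$ connected components. Projection cannot increase their number. □

## 3. Hiding the optimal partition from the iterates

A different criterion might avoid the mistakes in Theorem 1. We now prove a lower bound that holds for all criteria based on the iterates.

A *Newton run* of $K$ steps is a sequence of positive feasible pairs $(x^{(l)},s^{(l)})$, $0\le l\le K$, each obtained from the preceding one by a step along (2). The parameters $\gamma_l\in[0,1]$ and $\theta_l\in(0,1]$ are arbitrary. We write $\mu_l$ for the gap parameter of the $l$th pair. One iteration of the algorithm consists of two such steps.

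**Theorem 3.** *Let $K,n_0\ge1$ and $n=2n_0+6K+4$. There are a linear program with $n$ variables, a starting pair that can be taken arbitrarily close to its central path, and a set $J$ of $n-6K-4$ indices with the following property. For every Newton run of $K$ steps from this pair and every $\tau\subseteq J$, there is a nondegenerate program with real data that has the same run, with the same directions, and satisfies*

$$\sigma^*\cap J=\tau.$$

Consider a deterministic method that chooses $\gamma_l$ and $\theta_l$ from the pairs and directions computed so far. It produces the same run on all these programs. If $\tau$ is uniformly random, it is independent of that run. Any criterion applied to the run therefore misclassifies at least $(n-6K-4)/2$ indices in expectation, and finds $\sigma^*$ with probability at most $2^{-(n-6K-4)}$. This holds even for randomized criteria with unlimited computing time.

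It is convenient to specify a program by a starting pair and a subspace $W$. We take $A$ with null space $W$, and put $b=Ax^{(0)}$ and $c=s^{(0)}$. The feasible pairs are then the nonnegative points of

$$(x^{(0)}+W)\times(s^{(0)}+W^\perp).$$

A Newton run remains a Newton run, with the same directions, if $W$ is replaced by any subspace that contains all its primal steps and is orthogonal to all its dual steps. This follows from uniqueness in (2).

The *mirror* of a program is obtained by exchanging $x$ with $s$ and $W$ with $W^\perp$. Its Newton directions are exchanged in the same way. In a direct sum of programs, system (2) splits into blocks that share only $\gamma\mu$. If the average of the products $x_js_j$ in a block equals $\mu$, this remains true after every step, since $d_x^{\mathrm T}d_s=0$ within the block.

Our basic block is the *segment of cost $\kappa>0$*:

$$\min\{\kappa x:\ x+\bar x=1,\ x,\bar x\ge0\}.$$

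Its dual slacks satisfy $s-\bar s=\kappa$. In the next lemma, $x$ and $s$ are scalars.

**Lemma 3.** *Suppose that a segment block has $xs+\bar x\bar s=2\mu$, and put $\nu=\mu/\kappa$. Then $\bar s=2\mu-\kappa x$, and*

$$d_x=\frac{x^2-x+\gamma\nu(1-2x)}{1+2\nu-2x}, \tag{6}$$

*where the denominator is positive. For $\gamma=0$, the number $p+\frac12$ associated with $x$ has the sign of $\nu-\frac12$, and the number $p$ associated with $\bar x$ is positive.*

*If the whole pair is in $\mathcal N(\frac14)$, the two entries of $\psi$ in this block are $\pm\psi_0$, where*

$$0<\psi_0\le\tfrac23\min\{2\nu,\ 1/(2\nu)\},\qquad\text{and}\qquad \psi_0>\tfrac16\ \text{ if }1\le2\nu\le\tfrac87. \tag{7}$$

**Proof.** We have $xs+\bar x\bar s=\kappa x+\bar s$, which gives the first assertion. The Newton equations are

$$s\,d_x+x\,d_s=\gamma\mu-xs,\qquad -\bar s\,d_x+\bar x\,d_s=\gamma\mu-\bar x\bar s.$$

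Their sum is $\kappa d_x+d_s=2(\gamma-1)\mu$. Eliminating $d_s$ gives (6), whose denominator equals $\bar x+\bar s/\kappa$.

For $\gamma=0$, the variable $x$ has

$$p=-\frac{\bar x}{\bar x+\bar s/\kappa},\qquad\text{and}\qquad \bar x-\bar s/\kappa=1-2\nu.$$

This proves the assertions about signs. Put $\pi=\bar x\bar s/\mu\in[\frac34,\frac54]$. Since $(\bar x+\bar s/\kappa)^2=(1-2\nu)^2+4\pi\nu$,

$$\psi_0=(2-\pi)\,pq=\frac{\pi(2-\pi)}{4\nu+1/\nu-4+4\pi}.$$

The numerator lies in $[\frac{15}{16},1]$. The denominator is at least $4\nu+1/\nu-1\ge\frac34(4\nu+1/\nu)$, and it is less than $5.04$ when $1\le2\nu\le\frac87$. These bounds give (7). □

Put $P=3K+1$. Our *reference program* is the direct sum of the following blocks, started with $\mu_0=1$.

(a) An arbitrary program with $n_0$ variables, called the *core*, and its mirror. Both start at their central points. Their indices form $J$.

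(b) A variable $\alpha$ fixed at $x_\alpha=1$, and its mirror $\beta$. Throughout a run, $(x_\alpha,s_\alpha)=(1,\mu)$ and $(x_\beta,s_\beta)=(\mu,1)$.

(c) $P$ *spare* segments of cost $\kappa=3P$. The $i$th starts at $x=\zeta_i$, $\bar s=2-\kappa\zeta_i$, where $\zeta_i$ is close to the central value.

There are $2n_0+6K+4$ variables. Let $\sigma_0$ consist of $\alpha$ and the spare variables $\bar x$. Let $\bar\sigma_0$ consist of $\beta$ and the spare variables $x$.

**Lemma 4.** *The numbers $\zeta_i$ can be chosen arbitrarily close to the central value so that, for every Newton run of $K$ steps, both matrices*

$$\big(x_j^{(l)}\big)_{j\in\bar\sigma_0,\ 0\le l\le K},\qquad \big(s_j^{(l)}\big)_{j\in\sigma_0,\ 0\le l\le K}$$

*have rank $K+1$.*

**Proof.** Fix the $2K$ parameters $\gamma_l,\theta_l$. They determine all $\mu_l$, and $\nu=\mu_l/\kappa<\frac12$. At the pole $x=\nu+\frac12$ of (6), the numerator equals $(1-2\gamma)\nu^2-\frac14<0$. The map $x\mapsto x+\theta d_x$ is therefore a rational function of degree exactly two; the quadratic coefficient of its numerator is $\theta-2\ne0$.

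After $l$ steps, the variable $x$ of a spare segment is thus a rational function $F_l(\zeta)$ of its starting value, of degree $2^l$. A linear combination of $F_0,\dots,F_{l-1}$ has degree at most $2^l-1$. Hence $F_0,\dots,F_K$ are linearly independent, and each nontrivial combination of them has finitely many zeros.

If the matrix $(F_l(\zeta_i))$ has rank at most $K$, there is a unit vector $\lambda\in\mathbb R^{K+1}$ with

$$\sum_l\lambda_lF_l(\zeta_i)=0\quad\text{for all }i.$$

The triples consisting of the parameters, $\lambda$ and $(\zeta_1,\dots,\zeta_P)$ that satisfy these equations, with all intermediate denominators nonzero, form a semialgebraic set. Its fibers over the $3K$-dimensional set of parameters and unit vectors are finite. So this set, and its projection on the $\zeta$-space, have dimension at most $3K<P$ (see [4]).

Choose $(\zeta_i)$ outside this projection. The first matrix then has rank $K+1$ for all parameters. So does the second, because its rows are $(\mu_l)_l$ and $(2\mu_l-\kappa F_l(\zeta_i))_l$. □

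Define a complementary pair $(\hat x,\hat s)$ as follows. Put $\hat x_\alpha=\hat s_\beta=n_0+1$. On each spare segment take its optimal pair, namely $(0,1)$ for the primal and $(\kappa,0)$ for the dual. Set all other entries to zero. The supports of $\hat x$ and $\hat s$ are $\sigma_0$ and $\bar\sigma_0$. For any two pairs of a Newton run of any length,

$$(x^{(l)}-\hat x)^{\mathrm T}(s^{(l')}-\hat s)=0. \tag{8}$$

Indeed, each spare segment contributes zero by feasibility, and $\alpha,\beta$ together contribute $-n_0(\mu_l+\mu_{l'})$. If $(x,s)$ and $(x',s')$ are the two core pairs, the core and its mirror contribute

$$x^{\mathrm T}s'+s^{\mathrm T}x'=x^{\mathrm T}s+x'^{\mathrm T}s'=n_0(\mu_l+\mu_{l'}).$$

Thus the run is compatible with an optimal pair that vanishes on all of $J$. The next lemma perturbs this pair toward any desired partition.

**Lemma 5.** *Fix a Newton run of $K$ steps on the reference program, and let $\sigma=\sigma_0\cup\tau$ with $\tau\subseteq J$. There is a subspace $W'$ whose program has the same run and is nondegenerate, with optimal partition $\sigma$.*

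*Suppose also that $W$ has dimension $n-|\sigma|$, contains all $x^{(l)}-\hat x$, and is orthogonal to all $s^{(l)}-\hat s$, for $0\le l\le K$. Then $W'$ can be taken arbitrarily close to $W$.*

**Proof.** By Lemma 4, there is a vector $x'$ supported in $\sigma$, equal to one on $\tau$, and orthogonal to every $s^{(l)}$. Similarly, there is a vector $s'$ supported outside $\sigma$, equal to one on $J\setminus\tau$, and orthogonal to every $x^{(l)}$. For small $\varepsilon>0$,

$$x^*=\hat x+\varepsilon x',\qquad s^*=\hat s+\varepsilon s'$$

are nonnegative, and their supports are exactly $\sigma$ and its complement.

Let $G_\varepsilon$ and $Z_\varepsilon$ be the matrices with columns $x^{(l)}-x^*$ and $s^{(l)}-s^*$, respectively. By (8) and the choice of $x',s'$, we have $Z_\varepsilon^{\mathrm T}G_\varepsilon=0$. By Lemma 4, the rows of $G_\varepsilon$ outside $\sigma$ have rank $K+1$, as do the rows of $Z_\varepsilon$ in $\sigma$. This also holds for $\varepsilon=0$.

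Choose a matrix $H'$ with $n-|\sigma|-K-1$ columns in two stages. First choose its rows outside $\sigma$ so that the rows of $(G_\varepsilon,H')$ outside $\sigma$ form a nonsingular matrix. Then choose its rows in $\sigma$ so that $Z_\varepsilon^{\mathrm T}H'=0$. The two rank conditions make this possible.

Let $W'$ be the range of $(G_\varepsilon,H')$. The whole run and $(x^*,s^*)$ are feasible for the program given by $W'$, so its optimal partition is $\sigma$. It has $|\sigma|$ equations, and no nonzero vector of $W'$ is supported in $\sigma$. Hence it is nondegenerate.

For the second assertion, extend $G_0$ to a basis $(G_0,H)$ of $W$. Let $H_\varepsilon$ be the orthogonal projection of $H$ onto the null space of $Z_\varepsilon^{\mathrm T}$. Since $Z_\varepsilon$ has constant rank, $H_\varepsilon\to H$ as $\varepsilon\to0$.

Fix a small $\varepsilon$, and replace $H'$ above by $(1-\lambda)H_\varepsilon+\lambda H'$. Its columns are still orthogonal to $Z_\varepsilon$. The determinant of the rows outside $\sigma$ is a polynomial in $\lambda$ that is nonzero at $1$, and therefore at all sufficiently small $\lambda>0$. Taking $\lambda$ small gives $W'$ as close to $W$ as desired. □

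**Proof of Theorem 3.** Use the reference program with any core and the starting pair from Lemma 4, and apply Lemma 5. □

## 4. Choosing the iterations at which to make an attempt

We now choose a core for which the algorithm makes a new guess at every iteration. By Lemma 5, any one of these guesses may be the correct one.

**Theorem 4.** *Let $T\ge1$ and $n=72T+4$. There is a fixed sequence of $T$ iterations of the algorithm with the following property. For every $k\le T$ and every $D\ge T$, there is a nondegenerate program with real data and $n$ variables on which:*

(i) *the algorithm, from the same starting pair, begins with exactly these $T$ iterations and performs at least $D$ iterations;*

(ii) *the attempt at iteration $k$ succeeds, and the attempts at all other iterations up to $D$ fail.*

**Proof.** Put $K=2T$ and $Q=15T$. Let the core be the direct sum of segments with costs

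$$\kappa_i=2(7/8)^i,\qquad 0\le i<Q.$$

The reference program has $4Q+6K+4=72T+4$ variables. Choose its starting pair in $\mathcal N(\frac14)$ as in Lemma 4, and run the algorithm on it. By (7), $\psi$ never vanishes, so the run is infinite.

We first bound the step lengths. Each core segment and its mirror give four entries of $\psi$ of equal magnitude, and $\psi_\alpha=\psi_\beta=0$. By (7),

$$\|\psi\|^2\le4\cdot\frac49\cdot\frac{2}{1-(7/8)^2}+2P\cdot\frac49\Big(\frac{2}{3P}\Big)^2<25.$$

Thus $\theta=\frac18$ satisfies (4), and

$$\mu^{k+1}\le\tfrac78\mu^k\quad\text{for all }k. \tag{9}$$

If some $i<Q$ satisfies

$$(7/8)^i\le\mu^k<(7/8)^{i-1}, \tag{10}$$

then an entry of $\psi$ exceeds $\frac16$. By (4), $\theta^2/(1-\theta)\le\frac92$, and so $\theta<0.85$. It follows that $\mu^{k+1}>(7/8)^{15}\mu^k$. Starting from $\mu^1=1$, induction shows that $\mu^k\ge(7/8)^{15(k-1)}$ and that (10) has a solution $i=i(k)<Q$ for every $k\le T$.

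Let $j(k)$ be the index of the variable $x$ in core segment $i(k)$. By Lemma 3, (9) and (10),

$$j(k)\in\sigma^k,\qquad p_{j(k)}<-\tfrac12\ \text{ at every iteration after }k. \tag{11}$$

In particular, $\sigma^1,\dots,\sigma^T$ are distinct.

Fix $k\le T$ and put $\sigma=\sigma^k$. Lemma 3 shows that $\sigma$ contains $\sigma_0$ and is disjoint from $\bar\sigma_0$. Each core segment and its mirror contribute two indices to $\sigma$, or three if that segment has $\nu=\frac12$. The latter happens for at most one segment. Thus $|\sigma|$ is $n/2$ or $n/2+1$.

Every pair in the infinite run is a fixed affine function of $\mu$ and of the variables $x$ in the $Q+P$ core and spare segments. Hence the two subspaces

$$\operatorname{span}\{x^{(l)}-\hat x:\ l\ge0\},\qquad \operatorname{span}\{s^{(l)}-\hat s:\ l\ge0\}$$

have dimension at most

$$Q+P+2\le2Q+P=n/2-1.$$

They are orthogonal by (8). We can therefore choose $W$ of dimension $n-|\sigma|$ that contains the first and is orthogonal to the second. On the program given by $W$, the algorithm reproduces the entire infinite run.

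Apply Lemma 5 to the first $K=2T$ Newton steps. It gives nondegenerate programs with optimal partition $\sigma^k$, with exactly the same first $T$ iterations, and with subspaces $W'$ tending to $W$.

The Newton direction depends continuously on the subspace and the current pair. So does the predictor step length, because $\psi\ne0$. For $W'$ sufficiently close to $W$, the algorithm therefore performs at least $D$ iterations, and the strict inequality in (11) holds at iterations $k+1,\dots,D$. None of these iterations guesses $\sigma^k$, and neither does an earlier one. Equation (1) completes the proof. □

A *scheduling rule* decides, after each iteration, whether to make an attempt. It may use all pairs $(x,s)$ and directions computed so far, the success or failure of earlier attempts, and random bits. Its own computations are free.

Let an iteration cost $1$ and an attempt cost $a>0$. If $k^*$ is the first iteration at which an attempt would succeed, the best choice in hindsight costs $k^*+a$. A rule is *$\rho$-competitive* if its expected cost is at most $\rho(k^*+a)$ for every nondegenerate program with real data and every starting pair in $\mathcal N(\frac14)$.

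**Corollary 1.** *The rule that makes an attempt at every iteration is $(1+a)$-competitive. No scheduling rule is $\rho$-competitive for $\rho<1+a$.*

*Moreover, if a rule has positive probability of skipping one of the $T$ iterations of Theorem 4 when all earlier attempts have failed, then its ratio is unbounded already on programs with $72T+4$ variables.*

**Proof.** Making every attempt costs $(1+a)k^*$, which proves the first assertion.

Suppose that a rule skips iteration $k\le T$ with probability $\pi>0$ when all earlier attempts have failed. On the program of Theorem 4 for $k$ and $D$, it sees exactly this history. Its expected cost is at least $\pi D$, while $k^*=k$. Since $D$ is arbitrary, the last assertion follows.

A rule with a finite ratio must therefore make all $T$ attempts, with probability one, on the program with $k=T$. Its ratio is at least $(1+a)T/(T+a)$, which tends to $1+a$ as $T\to\infty$. □

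When an attempt costs as much as an iteration, the optimal competitive ratio is thus exactly $2$.

## 5. Additional remarks

*The size of the data*

The coefficients in (5) have exponentially many digits in $r$. The programs in Theorems 3 and 4 have real data, and we prove no bound on the precision needed to represent them. The results are therefore consistent with the $\mathrm O(n^3L)$ bounds of [9], where $L$ is the input length. They are also consistent with the computations reported there, in which few attempts were needed.

The early successes in Theorem 1 do not come from closeness to the optimum. On the first interval, $u_r$ has size $a_1\cdots a_r$, while its optimal value is $1/(a_1\cdots a_r)$. An attempt can recover the exact solution long before the iterates approach it.

*The information available to a criterion*

Both criteria analyzed in [9] use only the pairs $(x,s)$. Our lower bounds are unchanged if objective values are also revealed, because our choice $c=s^{(0)}$ makes them functions of these pairs. The bounds do not cover rules that examine $A$, the multipliers $y$, or the rejected points produced by failed attempts. Nor do they cover infeasible or higher-order search directions.

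Theorem 3 hides a constant fraction of the partition for a number of steps proportional to $n$. For runs with linearly independent primal directions, this order is the largest possible. After $n-m$ steps those directions span the null space of $A$, and the run then determines both feasible sets and $\sigma^*$. We do not know how much longer a Newton run with dependent directions can conceal the optimal partition.
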